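# On the rejection cost of detailed balance in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all the algorithms which produce a trajectory with a given marginal law $\pi$ by running an exploratory Markov process, discarding pieces of its path and restarting it. A rejection costs $1$ and a unit of discarded time costs $\lambda$. The law of the output is not prescribed and need not be Markovian. For a smooth elliptic diffusion on a compact manifold and a smooth positive $\pi$, we study the least cost per unit of time. When $\lambda=0$, it is the entropy minimized by Diaconis and Miclo if the output must be reversible, and the Donsker–Varadhan functional otherwise. When $\lambda\to\infty$ and $\pi$ is not already invariant, the cheapest reversible output has a cost of order $\sqrt\lambda$, whereas the optimal cost is equivalent to $2I_1\sqrt{\lambda/\ln\lambda}$, where $I_1$ is the value of an optimal transport problem. Thus detailed balance loses an unbounded factor. The same loss occurs for ordinary accept-reject rules with small Gaussian steps on a flat torus. On a finite state space, the reversible cost tends to the distance of Billera and Diaconis as $\lambda\to\infty$, and is within a factor 2 of the minimal entropy at $\lambda=0$.

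*Key words and phrases.* Metropolis algorithms, detailed balance, relative entropy, Kantorovich–Rubinstein norm, path decompositions.

## 1. Introduction

A Metropolis algorithm obtains a target law $\pi$ from an exploratory Markov process by throwing away part of what this process proposes. Among the accept-reject rules satisfying detailed balance, the classical one rejects least often (Peskun, 1973), and Billera and Diaconis (2001) described it as an $L^1$ projection. In order to treat diffusions, Diaconis and Miclo (2009) replaced the $L^1$ distance by a relative entropy of trajectories, while noting that they had no interpretation of this entropy as a cost of simulation. We ask here for the cheapest way to sample $\pi$ when arbitrary pieces of trajectory may be rejected, and whether it satisfies detailed balance.

We work in the two frameworks of Diaconis and Miclo (2009). In the *finite case*, $L$ is a Markov generator on a finite set $S$ and $\pi$ is a positive probability. For another generator $M$, put
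$$d(M,L):=\sum_{x\ne y}\pi(x)|M-L|(x,y),\qquad \widetilde d(M,L):=\sum_{x\neq y}\pi(x)\Big(M\ln\frac ML-M+L\Big)(x,y).$$
Over the $\pi$-reversible generators, $d(\cdot,L)$ is minimized by the Metropolis generator $L_\pi$ and $\widetilde d(\cdot,L)$ by $\widetilde L_\pi$. Here, for $x\neq y$, the quantities $\pi(x)L_\pi(x,y)$ and $\pi(x)\widetilde L_\pi(x,y)$ are respectively the minimum and the geometric mean of $\pi(x)L(x,y)$ and $\pi(y)L(y,x)$. We write $M\le L$ when this inequality holds off the diagonal.

In the *diffusion case*, $S$ is a compact connected Riemannian manifold without boundary, $L=\frac12\Delta+\langle b,\nabla\cdot\rangle$ with $b$ smooth, and $\pi$ has a smooth positive density. Measures are identified with their densities. The Metropolis generator is then the Langevin operator
$$L_\pi:=L+\langle w,\nabla\cdot\rangle,\qquad w:=\tfrac12\nabla\ln\pi-b .$$

Let a horizon $T>0$ be fixed. Trajectories are continuous in the diffusion case, and right-continuous with finitely many jumps in the finite case. A *cut* of a trajectory $\omega$ at time $\tau$ is a path on $[0,\tau]$ which agrees with $\omega$ on $[0,\tau)$ and ends at $\omega_\tau$ or at $\omega_{\tau-}$ (with $\omega_{0-}=\omega_0$).

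**Definition 1.1.** A *rejection scheme* consists of runs $(X^k,\tau_k,\sigma_k)$, $0\le k\le N$, with $N<\infty$ a.s., and of increasing $\sigma$-fields $\mathcal G_k$, containing the runs before the $k$-th one and any auxiliary randomness, with the following properties.

1. The event $\{N\ge k\}$, the time $\tau_k$ and the path $X^k[0,\tau_k]$ are $\mathcal G_k$-measurable. We have $\tau_0=0$, and $X^0_0$ has law $\pi$. For $k\geq1$, $X^k[0,\tau_k]$ is a cut of some $X^j$ with $j<k$ and $\tau_k\le\sigma_j$.
2. Given $\mathcal G_k$, the process $X^k$ evolves after $\tau_k$ with generator $L$. It is interrupted at a stopping time $\sigma_k\in[\tau_k,T]$ of the filtration generated by $\mathcal G_k$ and $X^k$.
3. The *output* $Y$ is one of the runs $X^j$ for which $\sigma_j=T$.

Thus $N$ is the number of rejections, and $W:=\sum_{k\le N}(\sigma_k-\tau_k)-T\geq0$ is the discarded time. The output is *invariant* if $Y_t$ has law $\pi$ for every $t$. It is *reversible* if moreover, for all $s<t$, the processes $(Y_u)_{u\in[s,t]}$ and $(Y_{s+t-u})_{u\in[s,t]}$ have the same finite-dimensional laws. For $\lambda\ge0$, define
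$$c^{\rm inv}_\lambda:=\liminf_{T\to\infty}\frac1T\inf\mathbb E[N+\lambda W],$$
where the infimum is over the schemes with invariant output. Define $c_\lambda^{\rm rev}\geq c_\lambda^{\rm inv}$ in the same way with reversible outputs.

In the finite case, the two discrepancies recalled above appear at the two ends of the range of $\lambda$.

**Theorem 1.2.** *In the finite case:*

*(a) We have $\widetilde d(\widetilde L_\pi,L)\le c_0^{\rm rev}\le\widetilde d(L_\pi,L)\le2\widetilde d(\widetilde L_\pi,L)$. If $L$ is reversible for some positive probability, then also $c_0^{\rm inv}\ge\widetilde d(\widetilde L_\pi,L)$.*

*(b) As $\lambda\to\infty$,*
$$c_\lambda^{\rm rev}\to d(L_\pi,L),\qquad c_\lambda^{\rm inv}\to\min\{d(M,L):M\le L,\ \pi M=0\}.$$

In the diffusion case, let $\mathcal V$ be the set of smooth vector fields $v$ such that $\pi$ is invariant for $L+\langle v,\nabla\cdot\rangle$, namely
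$$\forall f\in\mathcal C^\infty,\qquad -\pi[Lf]=\pi[\langle v,\nabla f\rangle].\tag{1.1}$$
It contains $w$. Put
$$I_2:=\inf_{v\in\mathcal V}\tfrac12\pi[|v|^2],\qquad I_1:=\inf_{v\in\mathcal V}\pi[|v|].$$
The first quantity is the functional of Donsker and Varadhan (1975) at $\pi$. The second is the transport cost of Beckmann (1952), that is, the Kantorovich–Rubinstein norm of $L^*\pi$. Each vanishes if and only if $\pi$ is invariant for $L$.

**Theorem 1.3.** *In the diffusion case, $c_0^{\rm rev}=\frac12\pi[|w|^2]$ and $c_0^{\rm inv}=I_2$. If $\mathbb Q$ is the law of the stationary diffusion with generator $L_\pi$, every scheme with reversible output satisfies*
$$\operatorname{Ent}(\mathcal L(Y)|\mathbb Q)\le \mathbb E[N]+1-Tc_0^{\rm rev}.\tag{1.2}$$
*If $b$ is a gradient, the two costs are equal and (1.2) holds for every invariant output.*

So the minimal entropy of Diaconis and Miclo is a number of rejections per unit of time. For a reversible exploratory diffusion, their Metropolis process is singled out without assuming either reversibility or the Markov property: any asymptotically optimal output is within entropy $o(T)$ of it.

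Our main result is that this optimality breaks down when discarded time is expensive. Let $\gamma$ be the mean absolute value of a standard Gaussian variable.

**Theorem 1.4.** *In the diffusion case, as $\lambda\to\infty$,*
$$\frac\gamma2\,\pi[|w|]\sqrt\lambda-O(1)\ \le\ c_\lambda^{\rm rev}\ \le\ 2\gamma\,\pi[|w|]\sqrt\lambda+O(1),\tag{1.3}$$
*whereas*
$$c_\lambda^{\rm inv}=(2I_1+o(1))\sqrt{\frac{\lambda}{\ln\lambda}}.\tag{1.4}$$
*In particular, if $\pi$ is not invariant for $L$, then $c^{\rm rev}_\lambda/c^{\rm inv}_\lambda$ is of exact order $\sqrt{\ln\lambda}$.*

The idea is that a rejection costs the same whatever displacement it removes. It is therefore best spent on rare increments of about $\sqrt{\ln\lambda}$ standard deviations, whereas detailed balance forces the typical increments to be corrected as well. The same phenomenon is visible in discrete time, with no reference to Definition 1.1.

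**Proposition 1.5.** *Let $S=\mathbb R^n/\mathbb Z^n$, $L=\Delta/2$, and let $\pi$ be smooth and positive. Consider the chains which propose $x+z$, with $z$ of law $\mathcal N(0,h\,\mathrm{Id})$, and stay at $x$ with some probability $\rho(x,z)$. As $h\to0$, the least stationary rejection probability is*

- *$(\gamma\,\pi[|w|]+o(1))\sqrt h$ among the $\pi$-reversible chains;*
- *$(I_1+o(1))\sqrt{h/\ln(1/h)}$ among the chains leaving $\pi$ exactly invariant.*

The projection point of view has been developed for finite chains by Wolfer and Watanabe (2021) and Choi and Wolfer (2023), and (1.2) uses a form of their Pythagorean identities. Suwa and Todo (2010) observed, for finitely many candidates, that abandoning detailed balance can save rejections; see also Bierkens (2016). Rewinding a Markov chain is studied as a computational model by Azarmehr et al. (2026).

The simulation of a *prescribed* trajectorial law by rejection has a large literature. It includes exact algorithms for diffusions (Beskos and Roberts, 2005; Chen et al., 2026) and speculative sampling (Yin et al., 2024; Sun et al., 2025; Soen et al., 2026). We borrow one tool from it, presented in the appendix. Our concern is the optimization over all output laws, and we know of no earlier counterpart to Theorem 1.4 or Proposition 1.5.

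Our schemes are idealized: they start from $\pi$, observe whole trajectories and are not charged for computing their decisions. We also leave open the exact constants in Theorem 1.2(a) and in (1.3).

Section 2 contains the bounds valid for every scheme, and Section 3 treats $\lambda=0$. Large $\lambda$ is studied in Section 4 for finite spaces and in Section 5 for diffusions. Proposition 1.5 is proved in Section 6.

## 2. Martingale bounds

We denote by $(P_t)$ the semigroup of $L$, and by $\mathbb P$ the law on $[0,T]$ of the corresponding process $X$ started from $\pi$.

Since a scheme may cut a path at an exceptional time, we use quantities defined on every trajectory. A *functional* is a measurable family $\eta_t(\omega)$ depending only on $\omega[0,t]$, which is càdlàg in $t$ and continuous wherever $\omega$ is. It is a *test martingale* if it is a martingale after time $\tau$ whenever an arbitrary path on $[0,\tau]$ is prolonged with generator $L$.

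**Lemma 2.1.** *For every scheme and every functional $\eta$,*
$$\eta_T(Y)-\eta_0(Y)\le\sum_{k=0}^N\Big(\sup_{\tau_k\le t\le\sigma_k}\eta_t(X^k)-\eta_{\tau_k}(X^k)\Big).$$

*Proof.* Let $s_k:=\max_{j\le k}\sup_{t\le\sigma_j}\eta_t(X^j)$ and $s_{-1}:=\eta_0(Y)$, noting that all runs have the same starting point. For $k\ge1$, the values of $\eta(X^k)$ on $[0,\tau_k]$ are values or left limits of $\eta$ along an earlier run, so they are at most $s_{k-1}$. Hence, for every $k\geq 0$, the difference $s_k-s_{k-1}$ is at most the $k$-th summand. Finally, $\eta_T(Y)\le s_N$. $\square$

**Proposition 2.2.** *Every scheme satisfies $\operatorname{Ent}(\mathcal L(Y)|\mathbb P)\le\mathbb E[N]+1$.*

*Proof.* Let $\Phi$ be a continuous function of finitely many coordinates. Let $u_t(\omega)$ be the expectation of $e^\Phi$ when $\omega[0,t]$ is prolonged with generator $L$. By the Feller property, $u$ is a positive test martingale. On $\{N\geq k\}$, Doob's inequality shows that the conditional probability given $\mathcal G_k$ of
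$$\sup_{\tau_k\le t\le\sigma_k}u_t(X^k)>e^a\,u_{\tau_k}(X^k)$$
is at most $e^{-a}$. So, with $\eta=\ln u$, each summand in Lemma 2.1 has conditional mean at most $1$. By Jensen's inequality,
$$\mathbb E[\Phi(Y)]\le\pi[\ln u_0]+\mathbb E[N]+1\le\ln\int e^\Phi\, d\mathbb P+\mathbb E[N]+1.$$
The variational formula for entropy gives the result for the finite-dimensional marginals, and the entropy of $\mathcal L(Y)$ is the supremum of theirs. $\square$

In all lower bounds we may assume $\mathbb E[N]<\infty$. Then $\mathcal L(Y)\ll\mathbb P$, and every variable with exponential moments under $\mathbb P$ is integrable under $\mathcal L(Y)$.

The next lemma takes discarded time into account. It is in the spirit of the maximal inequality of Dubins and Schwarz (1988).

**Lemma 2.3.** *Let $\lambda>0$, $\delta\ge0$, and let $\xi$ be a test martingale with $\xi_0=0$ and $\xi_T(Y)$ integrable. Along the $k$-th run, put*
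$$G_t:=\sup_{\tau_k\le s\le t}\big(\xi_s-\xi_t-\lambda(t-s)\big).$$
*Assume that for every $k$, on $\{N\ge k\}$,*
$$\mathbb E[G_{\sigma_k}|\mathcal G_k]\le1+\delta\,\mathbb E[\sigma_k-\tau_k|\mathcal G_k].\tag{2.1}$$
*Then $\mathbb E[\xi_T(Y)]\le1+\delta T+(1+\delta/\lambda)\,\mathbb E[N+\lambda W]$.*

*Proof.* Apply Lemma 2.1 to $\eta_t=\xi_t+\lambda t$. The $k$-th summand equals
$$\xi_{\sigma_k}-\xi_{\tau_k}+\lambda(\sigma_k-\tau_k)+G_{\sigma_k}.$$
Optional stopping and (2.1) give $\mathbb E[\xi_T(Y)]+\lambda T\le\mathbb E[N]+1+(\lambda+\delta)(T+\mathbb E[W])$. $\square$

## 3. Entropy as a number of rejections

*Proof of Theorem 1.3.* Let $v\in\mathcal V$, and let $\mathbb Q^v$ be the stationary law with generator $L+\langle v,\nabla\cdot\rangle$. By Girsanov's formula, its density process $Z$ with respect to $\mathbb P$ satisfies
$$\ln Z_t=m_t+\frac12\int_0^t|v|^2(X_s)\,ds,\tag{3.1}$$
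where $m$ is a $\mathbb Q^v$-martingale with bracket $\int_0^t|v|^2(X_s)\,ds$. By Proposition A.1 and Doob's inequality, some scheme has output law $\mathbb Q^v$ and
$$\mathbb E[N]\le\frac T2\pi[|v|^2]+O(\sqrt T).$$
This gives both upper bounds.

For the lower bounds, use the Stratonovich form
$$\ln Z_T=A_T+\int_0^TV(X_t)\,dt,\qquad A_T:=\int_0^T\langle v(X_t),\circ\, dX_t\rangle,\tag{3.2}$$
where $V=-\frac12\operatorname{div}v-\langle b,v\rangle-\frac12|v|^2$. The variable $A_T$ has exponential moments under $\mathbb P$. If $Y$ is invariant and $A_T$ is centered under both $\mathcal L(Y)$ and $\mathbb Q^v$, then $\ln Z_T$ has mean $T\pi[V]$ under both laws. By (3.1) and Proposition 2.2,
$$\operatorname{Ent}(\mathcal L(Y)|\mathbb Q^v)+\frac T2\pi[|v|^2]=\operatorname{Ent}(\mathcal L(Y)|\mathbb P)\le\mathbb E[N]+1.\tag{3.3}$$

First take $v=w$. Embed $S$ isometrically in a Euclidean space and set
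$$\chi(x,y):=\tfrac12\langle w(x)+w(y),y-x\rangle.\tag{3.4}$$
Then $A_T$ is the limit in probability of $\sum_{i<n}\chi(X_{iT/n},X_{(i+1)T/n})$, under $\mathbb P$ and hence under any absolutely continuous law. As $\chi$ is antisymmetric, these sums have symmetric distributions under a reversible law. So $A_T$ is centered, and (3.3) gives the value of $c_0^{\rm rev}$ as well as (1.2).

Next let $g$ be a smooth solution of $\operatorname{div}(\pi\nabla g)=\operatorname{div}(\pi w)$. Then $\nabla g$ belongs to $\mathcal V$. By (1.1), it is the projection in $\mathbb L^2(\pi)$ of every element of $\mathcal V$ on the gradients, so $I_2=\frac12\pi[|\nabla g|^2]$. For $v=\nabla g$ we have $A_T=g(X_T)-g(X_0)$, which is centered for every invariant output. Thus (3.3) gives $c_0^{\rm inv}\geq I_2$. If $b$ is a gradient, then $\nabla g=w$, and the last assertion follows. $\square$

*Proof of Theorem 1.2(a).* The density of the stationary law with generator $\widetilde L_\pi$ has the form (3.2). Now $V(x)=\widetilde L_\pi(x,x)-L(x,x)$, and $A_T$ is the sum over the jumps $x\to y$ of
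$$\frac12\ln\frac{\pi(y)L(y,x)}{\pi(x)L(x,y)}.$$
A reversible law absolutely continuous with respect to $\mathbb P$ only uses jumps with $L(x,y)L(y,x)>0$, and on these the summand is finite and antisymmetric. The argument leading to (3.3) therefore gives $c_0^{\rm rev}\ge\widetilde d(\widetilde L_\pi,L)$. If $L$ is reversible for a positive probability $\mu$, the summand is $g(y)-g(x)$ with $g=\frac12\ln(\pi/\mu)$, so the argument applies to all invariant outputs.

Since $L_\pi\le L$, Proposition A.1 applies to $L_\pi$. Under the corresponding stationary law, $\ln Z$ is the sum of a martingale of variance $O(T)$ and a nondecreasing process of final mean $T\widetilde d(L_\pi,L)$. Hence $c_0^{\rm rev}\le\widetilde d(L_\pi,L)$.

Finally, consider a pair $\{x,y\}$ whose two flows $\pi(x)L(x,y)$ and $\pi(y)L(y,x)$ are $\beta$ and $s^2\beta$, with $s\in[0,1]$. It contributes $\beta(1-s)^2$ to $\widetilde d(\widetilde L_\pi,L)$ and $\beta(2s^2\ln s-s^2+1)$ to $\widetilde d(L_\pi,L)$. The function $2(1-s)^2-(2s^2\ln s-s^2+1)$ vanishes at $1$ and has derivative $-4(1-s+s\ln s)\le0$, so it is nonnegative on $[0,1]$. $\square$

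## 4. Expensive time on a finite state space

*Proof of Theorem 1.2(b).* Let $M\le L$ with $\pi M=0$. Reject each jump $x\to y$ with probability $1-M(x,y)/L(x,y)$, restarting at once from $x$. The output has generator $M$, with $W=0$ and $\mathbb E[N]=Td(M,L)$. This proves the upper bounds, for every $\lambda$.

For the lower bounds, let $F\ge-1$ be a function on pairs of distinct points. Put $\bar F(x):=\sum_{y\ne x}L(x,y)F(x,y)$ and consider the test martingale
$$\xi_t(\omega):=\sum_{s\le t,\ \omega_{s-}\ne\omega_s}F(\omega_{s-},\omega_s)-\int_0^t\bar F(\omega_s)\,ds.$$
Let $\ell:=\max_x|L(x,x)|$ and $\lambda>\|\bar F\|_\infty$. Along a run, $G$ starts from $0$ and increases only at jumps, by at most $1$. Between jumps, it decreases at speed at least $\lambda-\|\bar F\|_\infty$ as long as it is positive. So the time during which $G>0$ is at most the number of jumps divided by $\lambda-\|\bar F\|_\infty$.

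Moreover, $G_{\sigma_k}-1$ is at most the number of jump times $t$ with $G_{t-}>0$. As jumps occur at rate at most $\ell$, condition (2.1) holds with $\delta=\ell^2/(\lambda-\|\bar F\|_\infty)$, which tends to $0$.

For a reversible output, choose $F(x,y)=\operatorname{sgn}(\pi(y)L(y,x)-\pi(x)L(x,y))$. The sum over the jumps is centered, so
$$\mathbb E[\xi_T(Y)]=-T\pi[\bar F]=Td(L_\pi,L),$$
and Lemma 2.3 concludes.

For an invariant output, choose $F(x,y)=\max\{-1,f(x)-f(y)\}$, with $f$ any function on $S$. The sum over the jumps is at least $f(Y_0)-f(Y_T)$, whence
$$\liminf_{\lambda\to\infty}c_\lambda^{\rm inv}\ge\sum_{x\ne y}\pi(x)L(x,y)\min\{1,f(y)-f(x)\}=\min_{M\le L}\big(d(M,L)+\pi[Mf]\big).$$
By linear programming duality, the supremum over $f$ is the announced minimum. $\square$

*Remark 4.1.* The ratio of the two limits is unbounded, even over symmetric generators $L$. On $\{0,\dots,n\}$ with $n\geq2$, let neighbours communicate at rate $n$ and the two endpoints at rate $1$, and take $\pi(i)=c(n+i)$. Then $d(L_\pi,L)=cn(n+1)$. Rejecting only the jumps $n\to0$ makes $\pi$ invariant, at cost $2cn$.

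## 5. Expensive time for compact diffusions

Throughout this section, $h:=1/\lambda$. For the upper bounds, we take $T$ a multiple of $h$ and apply a scheme in each block of length $h$, the accepted run of one block being continued into the next. A rejection then discards a time at most $h$, so that
$$N+\lambda W\le2N.\tag{5.1}$$

*Proof of (1.3).* Under $\mathbb Q$, write the martingale in (3.1), for $v=w$, as $m_t=\int_0^t|w|(X_s)\,dB_s$, with $B$ a Brownian motion independent of $X_0$. Since $|w|$ is Lipschitz, $\sup_{t\le h}|m_t-|w|(X_0)B_t|$ is $O(h)$ in $\mathbb L^2$. Hence both $\mathbb E_{\mathbb Q}|m_h|$ and $\mathbb E_{\mathbb Q}[\sup_{t\le h}m_t]$ are equal to
$$\gamma\,\pi[|w|]\sqrt h+O(h).\tag{5.2}$$
Proposition A.1, applied in each block, and (5.1) give the upper bound.

For the lower bound, let $F:=\frac12\operatorname{sgn}\chi$, with $\chi$ as in (3.4). For $s\le T-h$ and $t\in[s,s+h]$, put
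$$\xi^s_t(\omega):=P_{s+h-t}[F(\omega_s,\cdot)](\omega_t)-P_h[F(\omega_s,\cdot)](\omega_s).$$
Extend $\xi^s$ by $0$ before $s$ and by its last value after $s+h$, and set
$$\xi_t:=\lambda\int_0^{T-h}\xi_t^s\,ds.$$
Each $\xi^s$ is a bounded martingale after any initial path. By the strong Feller property, it is continuous except perhaps at $s+h$. So $\xi$ is a continuous test martingale.

For $t'<t$, the increment $\xi^s_{t'}-\xi^s_t$ is at most $1$ and vanishes unless $t'-h<s<t$. Thus $\xi_{t'}-\xi_t\le1+\lambda(t-t')$, and (2.1) holds with $\delta=0$. For a reversible output, $\mathbb E[F(Y_s,Y_{s+h})]=0$ and $Y_s$ has law $\pi$. Lemma 2.3 therefore yields
$$c_\lambda^{\rm rev}\ge-\lambda\,\mathbb E_{\mathbb P}[F(X_0,X_h)]=-\lambda\,\mathbb E_{\mathbb Q}[F(X_0,X_h)/Z_h].$$

In $\mathbb L^2(\mathbb Q)$ we have $1/Z_h=1-m_h+O(h)$. Since $\nabla_y\chi(x,y)=w(y)$ when $x=y$, Itô's formula also gives $\chi(X_0,X_h)=m_h+O(h)$. As $F(X_0,X_h)$ is centered under $\mathbb Q$, the right-hand side above equals $\frac\lambda2\mathbb E_{\mathbb Q}|m_h|+O(1)$. We conclude with (5.2). $\square$

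Before proving (1.4), we check the classical duality in the smooth form that we need.

**Lemma 5.1.** *We have $I_1=\sup\{-\pi[Lf]:f\in\mathcal C^\infty,\ |\nabla f|\le1\}$.*

*Proof.* By (1.1), the supremum is at most $I_1$. Conversely, $I_1$ is the distance in $\mathbb L^1(\pi)$ from $w$ to the space $\mathcal V_0$ of smooth fields orthogonal in $\mathbb L^2(\pi)$ to the gradients. The Hahn–Banach theorem provides a measurable field $u$, orthogonal to $\mathcal V_0$, with $|u|\le1$ and $\pi[\langle u,w\rangle]=I_1$.

Every smooth field is the sum of a gradient and an element of $\mathcal V_0$, so $u=\nabla f$ for some $f\in H^1$. The smooth functions $f_t:=e^{t\Delta}f$ converge to $f$ in $H^1$ and satisfy $|\nabla f_t|\le e^{Ct}$. By (1.1), $-\pi[Lf_t]\to I_1$ as $t\to0$. $\square$

*Proof of the lower bound in (1.4).* Let $f$ be smooth with $|\nabla f|\le1$. For $a>0$, put $\theta:=\sqrt{2\lambda/a}$ and
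$$\xi_t(\omega):=\theta\Big(f(\omega_t)-f(\omega_0)-\int_0^tLf(\omega_s)\,ds\Big).$$
Along a run, $G$ is the process $-\xi_t-\lambda t$ reflected at $0$. Let $\phi(u):=e^{au}-1-au$. Since $\phi'(0)=0$, Itô's formula bounds the drift of $\phi(G)$ by
$$\tfrac12\theta^2a^2e^{aG}-\lambda a(e^{aG}-1)=\lambda a.$$
By convexity, $u\le1+\phi(u)/\phi'(1)$. So (2.1) holds with $\delta=\lambda/(e^a-1)$. For an invariant output, $\mathbb E[\xi_T(Y)]=-\theta T\pi[Lf]$. Lemmas 2.3 and 5.1 give
$$\forall a>0,\qquad c_\lambda^{\rm inv}\ge(1-e^{-a})\sqrt{2\lambda/a}\;I_1-\lambda e^{-a}.$$
It remains to take $a=\frac12\ln\lambda+\ln\ln\lambda$. $\square$

*Proof of the upper bound in (1.4).* Fix $v\in\mathcal V$ and $\epsilon\in(0,1)$, and set
$$q:=\sqrt{|v|^2+\epsilon^2},\qquad e:=-\frac vq,\qquad \kappa:=(1-\epsilon)\sqrt{\lambda\ln\lambda},\qquad r:=\frac{2q}\kappa.\tag{5.3}$$
Below, $\lambda$ is large and the constants $C$ do not depend on it. We construct two rules on $[0,h]$. The first removes rare fast trajectories, and the second compensates its small bias exactly.

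*Step 1: removing fast trajectories.* Let $\mathbb P_x$ and $\mathbb P^\kappa_x$ be the laws, starting from $x$, of the diffusions with generators $L$ and $L^\kappa:=L+\kappa\langle e,\nabla\cdot\rangle$. Let $Z$ be the density process of the second with respect to the first, and
$$\zeta:=h\wedge\inf\{t:Z_t\ge\sqrt\lambda\}.$$
For large $\lambda$ we have $r(x)Z_\zeta\le1$. Draw a path from $\mathbb P_x$, reject it entirely with probability $r(x)Z_\zeta/(1+r(x))$, and repeat until a path is accepted. The mean number of rejections is $r(x)$, and the accepted path has law
$$\mathbb A_x:=(1+r(x))\,\mathbb P_x-r(x)Z_\zeta\,\mathbb P_x.$$

Let $\alpha_t$ be the law of $X_t$ under $\int\pi(dx)\,\mathbb A_x$, and define the measure
$$\nu_t[f]:=\int q(x)\,\mathbb E_x^\kappa[f(X_t);\,t<\zeta]\,\pi(dx).$$
Under $Z_\zeta\mathbb P_x$, the drift is $b+\kappa e\,\mathbb 1_{t<\zeta}$. Since $r\kappa=2q$, we get for smooth $f$
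$$\alpha_t[f]=\pi[f]+\int_0^t\big(\alpha_s[Lf]-2\nu_s[\langle e,\nabla f\rangle]\big)\,ds.\tag{5.4}$$

*Step 2: estimating $\nu_t$.* Under $\mathbb P_x^\kappa$ we have $\ln Z=m+\frac12\langle m\rangle$, where $m$ is a continuous martingale with
$$\langle m\rangle_h\le\kappa^2h=(1-\epsilon)^2\ln\lambda.$$
So $\zeta<h$ forces $\sup_{t\le h}m_t\ge\frac\epsilon2\ln\lambda$. The exponential martingale inequality gives $\mathbb P_x^\kappa[\zeta<h]\le\lambda^{-\epsilon^2/8}$.

Let $\bar\nu_t\ge\nu_t$ be defined as $\nu_t$, without the restriction $t<\zeta$. It solves $\partial_t\bar\nu_t=(L^\kappa)^*\bar\nu_t$ with $\bar\nu_0=q\pi$. The maximum principle and the contraction of $\mathbb L^1$ give, for $t\leq h$,
$$\|\bar\nu_t\|_\infty\le Ce^{C\kappa h},\qquad\|\bar\nu_t-q\pi\|_1\le h\,\|(L^\kappa)^*(q\pi)\|_1\le C\kappa h.$$
As $\kappa h\le\sqrt{\ln\lambda/\lambda}$, we obtain for $t<h$
$$0\le\nu_t\le C,\qquad\|\nu_t-q\pi\|_1\le C\lambda^{-\epsilon^2/8}.\tag{5.5}$$

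*Step 3: an exact correction.* Put $\mu_t:=2\pi-\alpha_t$. From $L^*\pi\le C\pi$ we get $\pi P_t\le e^{Ct}\pi$, and so
$$0\le\alpha_t\le(1+\|r\|_\infty)\,e^{Ch}\pi\le\tfrac32\pi.$$
Thus $\mu_t$ is a probability and $\mu_t\ge\pi/2$. We realize it as the marginal law of a diffusion, in the spirit of Gyöngy (1986). Choosing jointly measurable densities, define
$$u_t:=\frac{2(\nu_t-q\pi)}{\mu_t}\,e.$$
By (5.5), this vector field is bounded and $\mu_t[|u_t|^2]\le C\lambda^{-\epsilon^2/8}$. Relation (1.1) reads $\pi[Lf]=\pi[q\langle e,\nabla f\rangle]$, so (5.4) becomes
$$\mu_t[f]=\pi[f]+\int_0^t\mu_s[Lf+\langle u_s,\nabla f\rangle]\,ds.$$

Let $\mathbb C_x$ be the law of the diffusion with drift $b+u_t$, defined by Girsanov's formula. Started from $\pi$, its marginals solve the same equation. By Duhamel's formula, the difference $D_t$ of the two solutions satisfies
$$D_t[f]=\int_0^tD_s[\langle u_s,\nabla P_{t-s}f\rangle]\,ds.$$
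The standard bound $\|\nabla P_tf\|_\infty\le Ct^{-1/2}\|f\|_\infty$, valid for $t\le1$, gives
$$\sup_{t\le h}\|D_t\|_{\rm TV}\le C\sqrt h\,\sup_{t\le h}\|D_t\|_{\rm TV}.$$
Hence $D=0$ for large $\lambda$, and the marginals are the $\mu_t$.

By Proposition A.1 and Doob's inequality, this diffusion can be produced with at most $2\sqrt\Theta+\Theta/2$ rejections on average, where
$$\Theta:=\int_0^h\mu_t[|u_t|^2]\,dt\le C\lambda^{-1-\epsilon^2/8}.$$

*Step 4: conclusion.* At the beginning of each block, toss a fair coin and produce $\mathbb A_x$ or $\mathbb C_x$ accordingly, $x$ being the current position. The output has law $\frac12(\alpha_t+\mu_t)=\pi$ at every time of the first block, and by induction at all times. The mean number of rejections per block is at most $\pi[q]/\kappa+C\lambda^{-1/2-\epsilon^2/16}$. There are $\lambda$ blocks per unit of time, so (5.1) gives
$$c_\lambda^{\rm inv}\le\frac{2(\pi[|v|]+\epsilon)}{1-\epsilon}\sqrt{\frac\lambda{\ln\lambda}}+C\lambda^{1/2-\epsilon^2/16}.$$
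Let $\lambda\to\infty$, then $\epsilon\to0$, and take the infimum over $v\in\mathcal V$. $\square$

## 6. Accept-reject rules in discrete time

*Proof of Proposition 1.5.* Let $p_h$ be the density of $\mathcal N(0,h\,\mathrm{Id})$. Under detailed balance, the accepted flow between two points is at most the smaller of the two proposed flows, with equality for the Metropolis rule. The least rejection probability is therefore
$$\iint(\pi(x)-\pi(x+z))_+\,p_h(z)\,dx\,dz=\frac\gamma2\sqrt h\int|\nabla\pi|+O(h).$$
This is the first assertion, since $w=\nabla\pi/(2\pi)$.

A general rule is described by its rejected flow $\phi(x,z):=\pi(x)p_h(z)\rho(x,z)$, whose total mass is the rejection probability. Put
$$\partial\phi(y):=\int\big(\phi(y-z,z)-\phi(y,z)\big)\,dz.$$
Then $\pi$ is invariant if and only if
$$\partial\phi=\pi P_h-\pi.\tag{6.1}$$

For the lower bound, let $f$ be smooth with $|\nabla f|\le1$, and put $D:=f(x+z)-f(x)$. Integrating $f$ against (6.1) gives, for any $l>0$,
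$$h\,\pi[Lf]+O(h^2)=\iint D\phi\le l\iint\phi+\iint(D-l)_+\,\pi(x)p_h(z)\,dx\,dz.$$
For fixed $x$, Gaussian concentration bounds the probability of $D>Ch+t$ by $e^{-t^2/2h}$. With $l=Ch+\sqrt{h\ln(1/h)}$, the last integral is at most $h/\sqrt{\ln(1/h)}=o(h)$. The lower bound follows from Lemma 5.1, applied with $-f$.

For the upper bound, take the notation (5.3) with $\lambda=1/h$. Let $\beta_h$ be the uniform density on the centered ball of radius $\sqrt h$, and
$$\phi^1(x,z):=\kappa^{-1}q(x)\pi(x)\,\beta_h(z-\kappa h\,e(x)).$$
For small $h$, we have $|z|^2/2h\le\frac{1-\epsilon}2\ln\lambda$ on the support of $\phi^1$. Hence $\phi^1/(\pi p_h)\le C\kappa^{-1}\lambda^{(1-\epsilon)/2}$, which tends to $0$.

The image of $q\pi$ by $x\mapsto x+\kappa h\,e(x)$ is $q\pi+\kappa h\operatorname{div}(\pi v)+O(\kappa^2h^2)$, and convolution with $\beta_h$ changes it by $O(h)$. Both estimates hold in every $\mathcal C^k$ norm. Since $\operatorname{div}(\pi v)=L^*\pi$, the remainder
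$$R:=\pi P_h-\pi-\partial\phi^1$$
is $O(\kappa h^2)$ in every $\mathcal C^k$ norm. Its integral is zero.

The Fourier multipliers of $\psi\mapsto\psi-\beta_h*\psi$ are at least $ch$ at all nonzero frequencies, for some $c>0$. So the equation $\psi-\beta_h*\psi=R$ has a solution which is $O(\kappa h)$ in every Sobolev norm, hence in $\mathcal C^1$. Put
$$\phi^2(x,z):=(\psi(x+z)-\psi(x))_+\,\beta_h(z).$$
By symmetry of $\beta_h$ we have $\partial\phi^2=R$. Moreover, $\phi^2\le C\kappa h^{3/2}\,\pi p_h$.

For small $h$, the flow $\phi^1+\phi^2$ thus lies between $0$ and $\pi p_h$ and satisfies (6.1). Its mass is $\pi[q]/\kappa+O(h\sqrt{\ln(1/h)})$. We conclude by letting $h\to0$, then $\epsilon\to0$, and optimizing over $v$. $\square$

## Appendix: rewinding to the maximum of the density

We describe here the rule used to produce a prescribed law. It is a continuous time form of the block verification of Sun et al. (2025), in which no residual draw is needed. Its justification is a variant of the path decomposition of Williams (1974), as extended by Kersting and Memişoğlu (2004) and Nikeghbali and Yor (2006).

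Let $\mathbb Q$ be the law on $[0,T]$ of a Markov process with generator $M\le L$ in the finite case, or $L+\langle u_t,\nabla\cdot\rangle$ with $u$ bounded and measurable in the diffusion case. Let $Z$ be its density process with respect to the law $\mathbb P$ of the $L$-process with the same initial distribution. In both cases $Z$ has no upward jumps, so $Z_t^*:=\sup_{s\le t}Z_s$ is continuous.

The rule is as follows. Run $X$ up to time $T$ and accept it with probability $Z_T/Z_T^*$. Otherwise, let $\tau$ be the first time at which $Z^*_\tau=Z^*_T$, and start again at time $\tau$ from $X_{\tau-}$, with the density reset to $1$.

**Proposition A.1.** *This scheme has output law $\mathbb Q$, and $\mathbb E[N]=\mathbb E_{\mathbb Q}[\ln Z_T^*]$.*

*Proof.* Consider the first run. Let $U$ be an independent uniform variable on $(0,1)$ and $\Sigma:=\max\{Z_T^*,Z_T/U\}$, acceptance being the event $\Sigma>Z_T^*$. For $a\ge1$, let
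$$H_a:=T\wedge\inf\{t:Z_t>a\}.$$
On $\{Z_T^*>a\}$ we have $Z_{H_a}=a$ and $\Sigma>a$. On the complement, $H_a=T$, and $\Sigma>a$ means $U<Z_T/a$. In both cases, $\mathbb P[\Sigma>a\,|\,\mathcal F_{H_a}]=Z_{H_a}/a$, where $(\mathcal F_t)$ is the filtration of $X$. Consequently, for $a<a'$ and $B\in\mathcal F_{H_a}$,
$$\mathbb P[B,\ a<\Sigma\le a']=\mathbb Q[B]\,\Big(\frac1a-\frac1{a'}\Big).$$

Let $\Sigma_n$ be the largest multiple of $2^{-n}$ strictly below $\Sigma$. The last identity shows that $H_{\Sigma_n}$ and the path stopped at that time have the same joint law as if $X$ had law $\mathbb Q$ and $\ln\Sigma$ were an independent standard exponential variable.

Now let $n\to\infty$. If $\Sigma\le Z_T^*$, the times $H_{\Sigma_n}$ converge strictly from below to the first time at which $Z^*=\Sigma$. Otherwise they are eventually equal to $T$. So the retained piece is distributed as a $\mathbb Q$-trajectory stopped when $\ln Z^*$ reaches an independent exponential level, or at $T$ if it does not. Almost surely this level is not reached at a jump time, so $Z=Z^*$ at the time it is reached.

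The same argument applies to each later run, from its starting time and position. By the strong Markov property and the multiplicativity of $Z$, the successive pieces are distributed as those of a single $\mathbb Q$-trajectory, cut when $\ln Z^*$ crosses the points of an independent Poisson process of rate $1$. Thus $Y$ has law $\mathbb Q$ and, given $Y$, the variable $N$ is Poisson with mean $\ln Z_T^*(Y)$. $\square$

## References

A. Azarmehr, S. Behnezhad, A. Ghafari and M. Sudan. Markov chains with rewinding. arXiv:2602.16028 (2026).

M. Beckmann. A continuous model of transportation. *Econometrica* **20**, 643–660 (1952).

A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.* **15**, 2422–2444 (2005).

J. Bierkens. Non-reversible Metropolis–Hastings. *Stat. Comput.* **26**, 1213–1228 (2016).

L. J. Billera and P. Diaconis. A geometric interpretation of the Metropolis–Hastings algorithm. *Statist. Sci.* **16**, 335–339 (2001).

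F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022 (2026).

M. C. H. Choi and G. Wolfer. Systematic approaches to generate reversiblizations of Markov chains. arXiv:2303.03650 (2023).

P. Diaconis and L. Miclo. On characterizations of Metropolis type algorithms in continuous time. *Alea* **6**, 199–238 (2009).

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28**, 1–47 (1975).

L. E. Dubins and G. Schwarz. A sharp inequality for sub-martingales and stopping-times. *Astérisque* **157–158**, 129–145 (1988).

I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* **71**, 501–516 (1986).

G. Kersting and K. Memişoğlu. Path decompositions for Markov chains. *Ann. Probab.* **32**, 1370–1390 (2004).

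A. Nikeghbali and M. Yor. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. *Illinois J. Math.* **50**, 791–814 (2006).

P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607–612 (1973).

A. Soen, H. Husain, V. De Bortoli and A. Doucet. Accelerating speculative diffusions via block verification. arXiv:2606.13426 (2026).

Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami and A. T. Suresh. Block verification accelerates speculative decoding. *ICLR* (2025). arXiv:2403.10444.

H. Suwa and S. Todo. Markov chain Monte Carlo method without detailed balance. *Phys. Rev. Lett.* **105**, 120603 (2010).

D. Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc.* **28**, 738–768 (1974).

G. Wolfer and S. Watanabe. Information geometry of reversible Markov chains. *Inf. Geom.* **4**, 393–433 (2021).

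M. Yin, M. Chen, K. Huang and M. Wang. A theoretical perspective for speculative decoding algorithm. *NeurIPS* (2024). arXiv:2411.00841.
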